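\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AoII}{\mathrm{AoII}}
\newcommand{\MAoII}{\mathrm{MAoII}}
\newcommand{\btau}{{\bm{\tau}}}
\newcommand{\bth}{{\bm{\theta}}}

\title{A Simple Proof of the AoII-Optimality of Multi-Threshold Sampling for Finite-State CTMC Sources with Exponential Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the minimization of the average age of incorrect information (AoII) of a finite irreducible continuous-time Markov chain (CTMC) under a positive sampling budget. Delays are exponential, feedback is instantaneous, and a packet is dropped whenever the source changes state. The main theorem of Cosandal, Akar and Ulukus for this model states that it is optimum to transmit exactly when the AoII exceeds a threshold determined by the source state and the estimate. We give a short, self-contained proof. The key observation is that, under every policy, samples can be paid for at delivery, at a price that depends only on the delivered state. Each out-of-sync period then becomes a stopping problem in which the cost of stopping does not depend on the age, while the cost of waiting increases with it. The thresholds are the ages at which the two costs meet. They are finite, need no randomization to respect the budget, and are optimum among all causal randomized policies.
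\end{abstract}

\section{Introduction}
We consider a sensor that observes a finite irreducible continuous-time Markov chain (CTMC) $X(t)$ and sends samples of it over a channel with exponential delay. A monitor keeps the last value it received as its estimate $\hat X(t)$. The sensor learns of each delivery at once, and a packet is dropped if the source moves while it is in the channel. The \emph{age of incorrect information} (AoII) \cite{maatouk} is the time since $X$ and $\hat X$ last agreed. The goal is to minimize its long-run average with at most $b>0$ samples per unit time.

Cosandal, Akar and Ulukus \cite[Theorem~1]{cau} identified the form of the optimum policy: there are thresholds $\tau_{ji}$ such that the sensor should transmit when $\hat X(t)=j$, $X(t)=i\neq j$, and the AoII exceeds $\tau_{ji}$. This paper gives a simpler proof of their theorem.

What makes the problem awkward is that a sample is paid for when its transmission starts. A dynamic program must therefore keep one value function for an idle channel and another for a busy one, and show that their difference is monotone in the age. We move the payment instead. In state $i$, a packet is delivered at the service rate $\mu$ and is dropped at the rate $\sigma_i$ at which the source leaves $i$. Hence a delivery of $i$ uses $1+\sigma_i/\mu$ samples on average, however the transmissions are timed, apart from any samples that the sensor itself discards. Once deliveries are charged in place of samples, the channel state disappears. All that remains is to decide when to end the current error, by comparing an increasing function with a constant.

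The contributions are the following.
\begin{itemize}
\item We derive the threshold structure from a counting identity (Lemma~\ref{lem:count}) and an elementary stopping argument (Lemma~\ref{lem:stop}). There is no time discretization, no enumeration of transitions, no difference of value functions, and no separate analysis of preemption.
\item We use no existence theorem for average-cost or constrained decision processes. The multiplier and the relative values come from one finite-dimensional convex program (Lemma~\ref{lem:prices}). For every $b>0$, this gives finite deterministic thresholds that are optimum among all causal randomized policies in the model above.
\end{itemize}

Section~\ref{sec:rw} discusses earlier work, Section~\ref{sec:pre} lists the textbook facts we use, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:opt} proves the theorem, with the convex program treated in the appendix. Section~\ref{sec:conc} concludes.

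\section{Related Work}\label{sec:rw}
AoII was introduced in \cite{maatouk}, where a mixture of two threshold policies is shown to be optimum for a symmetric discrete-time source under a rate constraint. For general discrete-time sources, \cite{dual} optimizes over thresholds that depend on the estimate. With hybrid ARQ, \cite{harq} shows that a mixture of two stationary policies is optimum and leaves their threshold structure open. Our result does not cover these discrete-time models.

For CTMC sources, the theorem appears in \cite{cauisit} and \cite{cau} with essentially the same proof, and we know of no other. (Our comments refer to the arXiv versions.) That proof uses a decision process with a four-component state, three actions and infinitesimal time steps. It expands the values of waiting and of transmitting over seven transition cases, and then argues that their difference is monotone in the age. This last step compares the age increments of the idle and busy value functions, which requires more than the pointwise ordering of the two functions noted there. A solution of the optimality equation and a suitable Lagrange multiplier are taken from general theory. Lemmas~\ref{lem:count} and~\ref{lem:stop} replace the structural argument, and the rest of our proof replaces the appeal to general theory. We retain from \cite{cau} the division of time into cycles and the per-cycle quantities.

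The remaining tools are classical. Running the service clock while the channel is idle is the uniformization device \cite{lippman}. Stopping at the epochs of a Poisson process was studied by Dupuis and Wang \cite{dupuis}. Our verification step is Snell's martingale argument \cite{snell}, and comparing a constant stopping cost with a monotone waiting cost is a standard way to obtain a threshold. The program in the appendix is a version of the linear program for semi-Markov decision processes \cite{denardo}, combined with the envelope argument of \cite{danskin}; constrained problems of this kind are treated in \cite{beutler,feinberg}. What we add is the change of accounting that reduces the AoII problem to these tools.

\section{Preliminaries}\label{sec:pre}
Vectors and matrices are written in bold, and $\E_i$ and $\Prob_i$ refer to a source started in state $i$. Besides the contraction mapping, optional stopping and renewal-reward theorems, we use three facts.
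\begin{itemize}
\item[(F1)] If a counting process $Y$ has intensity $\kappa(t)$ and $U(t)\ge0$ is predictable, then $\E\int U\,dY=\E\int U\kappa\,dt$ \cite[Ch.~II]{bremaud}.
\item[(F2)] If $(\xi_n)$ is adapted to a filtration $(\mathcal G_n)$ and $\sup_n\E[\xi_n^2]<\infty$, then $\frac1n\sum_{k=1}^n(\xi_k-\E[\xi_k\,|\,\mathcal G_{k-1}])\to0$ almost surely (a.s.) \cite[Theorem~2.18]{hall}.
\item[(F3)] Let $\bth$ maximize a linear function $f$ on $\mathbb R^m$ subject to finitely many constraints $F_k\ge0$. Suppose the $F_k$ are concave and differentiable, and are all strictly positive at some common point. Then there are $x_k\ge0$ with $x_kF_k(\bth)=0$ and $\nabla f+\sum_kx_k\nabla F_k(\bth)=\bm0$ \cite[Sec.~5.5.3]{boyd}.
\end{itemize}

\section{System Model}\label{sec:model}
The model is that of \cite{cau}. The source $X(t)$ is an irreducible CTMC on $\{1,\dots,N\}$, $N\ge2$, which leaves state $i$ at rate $\sigma_i$. When the channel is free, the sensor may sample the source and start a transmission. A transition of the source always preempts the packet in service. The sensor may also preempt a packet of its own accord, which we call \emph{aborting} it. A delivery sets $\hat X$ to the delivered value, which is necessarily the current source state. The process $\AoII(t)$ is zero while $X(t)=\hat X(t)$ and grows at unit rate otherwise. The initial state of the system is arbitrary and fixed.

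Service times are exponential with rate $\mu>0$. We generate them with a rate-$\mu$ Poisson process of \emph{ticks}, independent of $X$: each tick delivers the packet that was in service just before it, if there is one. By memorylessness, this is the same channel. Ticks a.s.\ never coincide with source transitions.

A \emph{policy} $\phi$ chooses when to start and abort transmissions, finitely often in each bounded interval. These times are stopping times for the history generated by the source, the ticks and an independent random seed. Revealing the unused ticks to the sensor only enlarges the class of policies. With $K(t)$ the number of samples taken in $[0,t]$, put
\[
\MAoII^\phi=\limsup_{t\to\infty}\frac1t\,\E\int_0^t\AoII(s)\,ds,
\qquad
R^\phi=\limsup_{t\to\infty}\frac{\E[K(t)]}{t}.
\]
For a budget $b>0$, the problem is
\begin{equation}\label{eq:problem}
\min_\phi\ \MAoII^\phi\qquad\text{subject to}\qquad R^\phi\le b.
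\end{equation}

\begin{definition}
Let $\btau=(\tau_{ji})_{i\ne j}$ with $0\le\tau_{ji}<\infty$. The multi-threshold policy $\btau$ starts a transmission whenever the channel is free, $\hat X(t)=j$, $X(t)=i\neq j$ and $\AoII(t)\ge\tau_{ji}$. It starts no other transmissions and never aborts one.
\end{definition}

\section{Optimum Transmission Policy}\label{sec:opt}
We first count the samples in one cycle, then optimize one cycle, and finally add up the cycles.

\subsection{Paying for Samples at Delivery}
A \emph{synchronization point} is an instant at which $X$ and $\hat X$ become equal. A \emph{cycle-$j$} runs from such a point with common value $j$ to the next synchronization point. When we discuss a single cycle, expectations are conditional on the history at its start.

Under any policy, a cycle-$j$ stays in sync until the source leaves $j$, which takes mean time $1/\sigma_j$. Measure time from that moment, so that time equals AoII for the rest of the cycle. Let $\bar T$ be the time at which the source returns to $j$. The cycle ends at a time $T\le\bar T$, which is either $\bar T$ or a tick, and the next cycle has type $X(T)$.

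Let $D$ be the full length of the cycle and $A=T^2/2$ the area under its AoII curve. Let $C$ be the number of its transmissions that are ended in $(0,T]$ by a tick or a source transition. Thus $C$ is at most the number of samples taken in the cycle, with equality for a multi-threshold policy. Also, $C$ is at most one plus the number of source transitions in $(0,\bar T]$. Hitting times of a finite irreducible chain have all moments, so the second moments of $A$, $C$ and $D$ are bounded uniformly over policies and histories.

\begin{lemma}\label{lem:count}
In a cycle-$j$, every policy satisfies
\[
\E[C]=\sum_{i\ne j}\Big(1+\frac{\sigma_i}{\mu}\Big)\Prob(X(T)=i).
\]
\end{lemma}

\begin{proof}
For $i\neq j$, let $u_i$ be the expected time in $(0,T]$ during which the source is in state $i$ and the channel is busy. During this time, ticks have intensity $\mu$ and source transitions have intensity $\sigma_i$. By (F1), $\Prob(X(T)=i)=\mu u_i$ and $\E[C]=\sum_{i\ne j}(\mu+\sigma_i)u_i$.
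\end{proof}

\subsection{One Cycle as a Stopping Problem}
Fix a vector of prices $\bth=(\lambda,\eta,h_1,\dots,h_N)\in\mathbb R^{N+2}$, and define the cost of a cycle-$j$ as
\begin{equation}\label{eq:xi}
\xi=A+\lambda C-\eta D+h_{X(T)}-h_j.
\end{equation}

\begin{lemma}\label{lem:stop}
There is a multi-threshold policy $\btau(\bth)$, continuous in $\bth$, that minimizes $\E[\xi]$ over all policies in every cycle.
\end{lemma}

\begin{proof}
Fix $j$. Put $g_j=0$ and $g_i=\lambda(1+\sigma_i/\mu)+h_i-h_j$ for $i\ne j$. By Lemma~\ref{lem:count},
\begin{equation}\label{eq:stop}
\E[\xi]+\eta/\sigma_j=\E\big[T^2/2-\eta T+g_{X(T)}\big].
\end{equation}
Let $\zeta_n$ be the smaller of $\bar T$ and the time of the $n$th tick after time $0$. Every policy has $T=\zeta_\nu$, where $\nu=\min\{n\ge1:\zeta_n\ge T\}$ is a finite stopping index.

\emph{Thresholds.} Set $V_j=W_j=0$, and for $i\ne j$ and $t\ge0$ consider the equations
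\begin{equation}\label{eq:bellman}
W_i(t)=\min\{g_i,V_i(t)\},\qquad
V_i(t)=\E_i\big[(t-\eta)\zeta_1+\zeta_1^2/2+W_{X(\zeta_1)}(t+\zeta_1)\big].
\end{equation}
Here $g_i$ is the cost of stopping and $V_i(t)$ is the cost of waiting. The map $W\mapsto\min\{g,V\}$ preserves the complete metric space of families $(W_i)_{i\neq j}$ of bounded, continuous, nondecreasing functions. It contracts the supremum distance by the factor $\rho=\max_{i\ne j}\Prob_i(\zeta_1<\bar T)$, and $\rho<1$ because the source can reach $j$ before the first tick. Hence \eqref{eq:bellman} has a unique solution in this space. Each $V_i$, $i\ne j$, is then continuous and increases with slope at least $\E_i[\zeta_1]>0$. Therefore
\[
\tau_{ji}=\min\{t\ge0:V_i(t)\ge g_i\}
\]
is finite, with $W_i=V_i$ on $[0,\tau_{ji})$ and $W_i=g_i$ on $[\tau_{ji},\infty)$.

\emph{Optimality.} Let $M_n=\zeta_n^2/2-\eta\zeta_n+W_{X(\zeta_n)}(\zeta_n)$. By the strong Markov property,
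\begin{equation}\label{eq:drift}
\E[M_{n+1}-M_n\mid\text{history at }\zeta_n]=V_{X(\zeta_n)}(\zeta_n)-W_{X(\zeta_n)}(\zeta_n)\ge0.
\end{equation}
All $|M_n|$ are bounded by a constant multiple of $1+\bar T^2$. So $g\ge W$ and optional stopping give
\begin{equation}\label{eq:verify}
\E\big[T^2/2-\eta T+g_{X(T)}\big]\ \ge\ \E[M_\nu]\ \ge\ \E[M_1],
\end{equation}
and $\E[M_1]$ does not depend on the policy. The multi-threshold policy a.s.\ ends the cycle at the first tick $t<\bar T$ with $t\ge\tau_{jX(t)}$, or at $\bar T$ if there is none. Thus it has $W=V$ at every index $n<\nu$ and $W=g$ at $\nu$, which makes both inequalities in \eqref{eq:verify} equalities.

\emph{Continuity.} Changing $\eta$ and the $g_i$ by at most $\epsilon$ changes the contraction uniformly by at most $\epsilon(1+1/\mu)$. Its fixed point, and hence $V_i-g_i$, changes uniformly by $O(\epsilon)$. By the slope bound, $\tau_{ji}$ also changes by $O(\epsilon)$.
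\end{proof}

\subsection{From Cycles to Long-Run Averages}
For a multi-threshold policy $\btau$, let $a_j$, $c_j$ and $d_j$ be the means of $A$, $C$ and $D$ in a cycle-$j$, and let $p_{ji}=\Prob(X(T)=i)$. These are functions of $\btau$, and the mean cycle cost is
\[
L_j(\bth,\btau)=a_j+\lambda c_j-\eta d_j+\sum_ip_{ji}(h_i-h_j).
\]
The minimum in Lemma~\ref{lem:stop} is $F_j(\bth)=L_j(\bth,\btau(\bth))$.

We have $p_{ji}>0$ for all $i\ne j$. Indeed, the source can go from $j$ to $i$ with no tick and no return to $j$, and then stay in $i$ until a tick later than $\tau_{ji}$. The cycle types therefore form an irreducible chain, and there is a unique vector $\bm x$, which is positive, with
\begin{equation}\label{eq:x}
\sum_jx_jp_{ji}=x_i\quad\text{for all }i,\qquad\sum_jx_jd_j=1.
\end{equation}
The renewal-reward theorem gives $\MAoII^{\btau}=\sum_jx_ja_j$ and $R^{\btau}=\sum_jx_jc_j$, as limits both in expectation and a.s. Consequently,
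\begin{equation}\label{eq:avg}
\sum_jx_jL_j(\bth,\btau)=\MAoII^{\btau}+\lambda R^{\btau}-\eta.
\end{equation}
It remains to choose the prices. Appendix~\ref{app} does this by maximizing $\eta-\lambda b$ subject to $\lambda\ge0$ and $F_j(\bth)\ge0$ for all $j$; the first-order conditions turn out to be \eqref{eq:x} and the budget constraint.

\begin{lemma}\label{lem:prices}
For every $b>0$ there is a $\bth$, with $\lambda\ge0$ and $F_j(\bth)\ge0$ for all $j$, such that $\btau=\btau(\bth)$ satisfies $R^{\btau}\le b$ and $\MAoII^{\btau}=\eta-\lambda b$.
\end{lemma}

We can now prove Theorem~1 of \cite{cau}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for every irreducible source with $N\ge2$ states, every $\mu>0$ and every $b>0$, a multi-threshold policy with finite thresholds solves \eqref{eq:problem} among all causal randomized policies. This policy is idle while $X(t)=\hat X(t)$, transmits once $\AoII(t)$ reaches $\tau_{ji}$ while $\hat X(t)=j$ and $X(t)=i\neq j$, and preempts a packet only when the source changes state.
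\end{theorem}

\begin{proof}
Take $\bth$ and $\btau$ from Lemma~\ref{lem:prices}, and let $\phi$ be any policy. Let $t_0<t_1<\cdots$ be its synchronization points, and let $\xi_n$ and $D_n$ be the cost and the length of the cycle ending at $t_n$. By Lemma~\ref{lem:stop}, the conditional mean of $\xi_n$ given the history at $t_{n-1}$ is at least $\min_jF_j(\bth)\ge0$. That of $D_n$ is at least $\min_j1/\sigma_j$. Hence (F2) gives, a.s.,
\[
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\xi_k\ge0,\qquad\liminf_{n\to\infty}\frac{t_n}{n}>0.
\]
Moreover, $D_n/n\to0$ a.s.\ because $\E\sum_nD_n^2/n^2<\infty$, and so $t_{n+1}/t_n\to1$.

Let $G(t)=\int_0^t\AoII(s)\,ds+\lambda K(t)$, which is nonnegative and nondecreasing. The $h$ terms in \eqref{eq:xi} telescope, so
\[
G(t_n)-\eta t_n\ \ge\ \sum_{k=1}^n\xi_k-\eta t_0-2\max_i|h_i|.
\]
Dividing by $t_n$, and using monotonicity between consecutive synchronization points, we obtain
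\begin{equation}\label{eq:path}
\liminf_{t\to\infty}G(t)/t\ge\eta\qquad\text{a.s.}
\end{equation}
If $R^\phi\le b$, Fatou's lemma now gives $\MAoII^\phi\ge\eta-\lambda b=\MAoII^{\btau}$. Since $\btau$ is feasible, it is optimum.
\end{proof}

\begin{remark}
The averages in \cite{cau} are written both along sample paths and as ratios of expected sums over cycles. The same policy is optimum under either convention. For the first, use \eqref{eq:path} directly. For the second, divide $\E\sum_{k\le n}\xi_k\ge0$ by $\E\sum_{k\le n}D_k$, which tends to infinity. The condition $b>0$ is necessary, since finite thresholds always give a positive sampling rate.
\end{remark}

\begin{remark}
The optimum thresholds are unique. If $\btau'$ is also optimum, then the right side of \eqref{eq:avg} for $\btau'$ is at most zero, while $L_j(\bth,\btau')\ge F_j(\bth)\ge0$. So $\btau'$ attains equality in \eqref{eq:verify} for every $j$. Since $V_i$ is strictly increasing, $\btau'$ a.s.\ neither stops at a tick in state $i$ before age $\tau_{ji}$ nor, by \eqref{eq:drift}, passes over one after it. The first tick can occur in state $i$ in any interval of ages, so $\btau'=\btau$.
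\end{remark}

\section{Conclusions}\label{sec:conc}
With exponential delays and preemption at source transitions, the expected number of unaborted samples in an out-of-sync period is determined by the distribution of the state in which the period ends. This turns AoII minimization for a finite irreducible CTMC into a stopping problem, and the multi-threshold structure follows because only the cost of waiting depends on the age. That cost increases strictly, so the thresholds vary continuously with the prices, and every positive budget can be handled without randomization. The counting identity relies on memoryless service, and other delay distributions are not covered.

\appendix
\section{Proof of Lemma~\ref{lem:prices}}\label{app}
Consider the program
\begin{equation}\label{eq:dual}
\max_{\bth}\ \eta-\lambda b\qquad\text{subject to}\qquad\lambda\ge0,\quad F_j(\bth)\ge0\ \text{ for all }j.
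\end{equation}
Each $F_j=\min_{\btau}L_j(\cdot,\btau)$ is a minimum of affine functions and is therefore concave. The point $\bth=\bm0$ is feasible, and all constraints are strict at $\lambda=1$, $\eta=0$, $\bm h=\bm0$.

\emph{The functions $F_j$ are differentiable.} Fix $\btau$. Almost surely, finitely many ticks precede $\bar T$ and none falls exactly at a threshold, so a sufficiently small change of $\btau$ leaves $T$ unchanged. By dominated convergence and Lemma~\ref{lem:count}, the quantities $a_j$, $c_j$, $d_j$ and $p_{ji}$ are continuous in $\btau$. Hence the gradient $\bm\gamma(\bth)$ of the affine function $L_j(\cdot,\btau(\bth))$ is continuous in $\bth$. Minimality gives
\[
\bm\gamma(\bth')\cdot(\bth'-\bth)\ \le\ F_j(\bth')-F_j(\bth)\ \le\ \bm\gamma(\bth)\cdot(\bth'-\bth),
\]
so $\nabla F_j=\bm\gamma$.

\emph{The maximum is attained.} As all thresholds tend to infinity, $\Prob(T<\bar T)\to0$. Then $c_j\to0$ by Lemma~\ref{lem:count}, while $d_j\ge1/\sigma_j$. We can therefore fix a multi-threshold policy $\btau^0$, whose quantities we mark with a superscript $0$, such that $R^0<b$. In \eqref{eq:dual} we may restrict attention to $\eta-\lambda b\ge0$, and to $\min_ih_i=0$ because only differences of the $h_i$ matter. For such feasible points, $L_j(\bth,\btau^0)\ge F_j(\bth)\ge0$, so \eqref{eq:avg} gives
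\[
0\le\lambda b\le\eta\le\MAoII^0+\lambda R^0.
\]
This bounds $\lambda$ and $\eta$. If $h_j$ is the largest entry of $\bm h$ and $h_i=0$ with $i\ne j$, then $L_j(\bth,\btau^0)\ge0$ gives $p^0_{ji}h_j\le a^0_j+\lambda c^0_j$, which bounds $\bm h$. The restricted feasible set is thus compact, and a maximizer $\bth$ exists.

\emph{First-order conditions.} Let $\btau=\btau(\bth)$. By (F3), there are multipliers $x_j\ge0$ and $y\ge0$ with $x_jF_j(\bth)=0$ and $y\lambda=0$ such that the gradient of $\eta-\lambda b+y\lambda+\sum_jx_jF_j$ vanishes at $\bth$. The derivatives in $h_i$ and $\eta$ give exactly the equations \eqref{eq:x} for $\btau$. The derivative in $\lambda$ then gives $R^{\btau}=\sum_jx_jc_j=b-y$, so $R^{\btau}\le b$ and $\lambda R^{\btau}=\lambda b$. Finally, by \eqref{eq:avg},
\[
0=\sum_jx_jF_j(\bth)=\MAoII^{\btau}+\lambda b-\eta,
\]
which proves the lemma. \qed

\begin{thebibliography}{99}

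\bibitem{maatouk}
A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides.
The age of incorrect information: A new performance metric for status updates.
\emph{IEEE/ACM Trans. Networking}, 28(5):2215--2228, 2020.

\bibitem{cau}
I.~Cosandal, N.~Akar, and S.~Ulukus.
Multi-threshold AoII-optimum sampling policies for CTMC information sources.
arXiv:2407.08592, 2024. Journal version in \emph{IEEE Trans. Inf. Theory}, 2025.

\bibitem{dual}
I.~Cosandal, S.~Ulukus, and N.~Akar.
Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies.
arXiv:2606.32010, 2026.

\bibitem{harq}
K.~Bountrogiannis, A.~Ephremides, P.~Tsakalides, and G.~Tzagkarakis.
Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ.
arXiv:2603.28369, 2026.

\bibitem{cauisit}
I.~Cosandal, N.~Akar, and S.~Ulukus.
AoII-optimum sampling of CTMC information sources under sampling rate constraints.
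In \emph{IEEE ISIT}, 2024. arXiv:2401.18063.

\bibitem{lippman}
S.~A. Lippman.
Applying a new device in the optimization of exponential queuing systems.
\emph{Oper. Res.}, 23(4):687--710, 1975.

\bibitem{dupuis}
P.~Dupuis and H.~Wang.
Optimal stopping with random intervention times.
\emph{Adv. Appl. Probab.}, 34:141--157, 2002.

\bibitem{snell}
J.~L. Snell.
Applications of martingale system theorems.
\emph{Trans. Amer. Math. Soc.}, 73:293--312, 1952.

\bibitem{denardo}
E.~V. Denardo and B.~L. Fox.
Multichain Markov renewal programs.
\emph{SIAM J. Appl. Math.}, 16(3):468--487, 1968.

\bibitem{danskin}
J.~M. Danskin.
The theory of max-min, with applications.
\emph{SIAM J. Appl. Math.}, 14(4):641--664, 1966.

\bibitem{beutler}
F.~J. Beutler and K.~W. Ross.
Time-average optimal constrained semi-Markov decision processes.
\emph{Adv. Appl. Probab.}, 18:341--359, 1986.

\bibitem{feinberg}
E.~A. Feinberg.
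Constrained semi-Markov decision processes with average rewards.
\emph{Math. Methods Oper. Res.}, 39:257--288, 1994.

\bibitem{bremaud}
P.~Br\'emaud.
\emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{hall}
P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{boyd}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
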